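# On Rayleigh–Ritz Extraction and Direct Best Rational Approximation for Fractional Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The poles of the best uniform rational approximation (BURA) of $z^{-s}$ can be used in two ways to compute $L^{-s}b$. One may evaluate the approximant directly, or apply Rayleigh–Ritz extraction in the rational Krylov space with these poles. The second method has been observed to be more accurate. We show that the outcome depends on the type of the spectrum. For elliptic problems on bounded domains and sufficiently regular data, the Krylov error bound improves by a power of the degree, uniformly in the mesh. For absolutely continuous spectral measures in the Szegő class, the Krylov method is asymptotically always worse. The ratio of the errors then tends to an explicit constant, whose possible values fill the interval $(1,\sqrt3)$. In the worst case, the factor 2 in the standard error bound is asymptotically sharp.

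We also propose an extraction which needs no further linear solves, is never less accurate than the direct method, and retains the improved bound on bounded domains.

## 1 Introduction

Many solvers for spectral fractional diffusion replace $L^{-s}b$ by a linear combination of solutions of shifted diffusion problems [11]. Among the direct methods of this kind, the smallest uniform error is obtained from the BURA of $z^{-s}$ on the spectral interval [10]. Rational Krylov methods (RKMs) prescribe only the shifts and determine the coefficients by Rayleigh–Ritz extraction [3, 9].

Danczul and Hofreither [6] combined these ideas in an RKM with the BURA poles. In their experiments it was slightly more accurate than the direct method with the same poles, and more clearly so for smooth data. They attributed this to the dependence of the extraction on $b$. The available theory does not predict such a gain. If $E_k$ denotes the BURA error of degree $k$, the known bounds are $E_k\|b\|$ for the direct method and $2E_k\|b\|$ for the RKM.

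Refined Krylov estimates do not settle the comparison. The superlinear convergence theory of Beckermann and Güttel [2] concerns $k$-th root asymptotics, which cannot detect constants or powers of $k$. Schweitzer [12] and Chen and Persson [5] compare the polynomial Lanczos method with the best approximation from its space. For Stieltjes functions, the sharp factor in [5] grows like the square root of the condition number.

We ask whether Rayleigh–Ritz extraction actually improves on the BURA from which its poles were taken, and obtain the following answers.

- **Discrete spectrum.** If the endpoints of the approximation interval have ratio at least 4, the RKM implicitly deflates a number of low eigenvalues proportional to $\ln(1/E_k)$. No spectral gaps are required (Theorem 2). On the unbounded interval, and under a lower bound on the spectral measure of $b$, the gain is at most a power of $k$ (Theorem 3).
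- **Continuous spectrum.** For absolutely continuous Szegő measures, the direct method is asymptotically the best approximation from the Krylov space. The RKM adds an aliasing error, which we compute (Theorem 4).
- **Worst case.** The factor 2 is sharp for each $k$ on the unbounded interval, and sharp as $k\to\infty$ on every bounded one (Theorem 5).

The last two results stem from the fact that the BURA error oscillates twice as fast as the functions in the Krylov space; see Trefethen [15] for a general account of this doubling. We use the classical theory of rational interpolation of Markov functions [1, 8]. We also use Szegő asymptotics for orthogonal rational functions [4, 13], of which we prove the version needed. Deflation by a factor that vanishes at eigenvalues is familiar from the conjugate gradient method [16].

Section 2 fixes the setting. Section 3 describes the two methods and introduces the new extraction. The error analysis is carried out in Section 4, and Section 5 gives examples.

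## 2 The fractional diffusion problem and its spectral measure

Let $s\in(0,1)$, and let $\mathcal L$ be a symmetric, uniformly elliptic diffusion operator on a bounded domain in $\mathbb R^d$ with Dirichlet conditions. A conforming finite element method with stiffness matrix $K$ and mass matrix $M$ turns $\mathcal L^su=b$ into $u=L^{-s}b$ with $L=M^{-1}K$. This matrix is self-adjoint in the $M$-inner product, which we use for all norms and projections.

To include undiscretized problems, we let $L$ be any self-adjoint operator in a real Hilbert space, scaled so that its spectrum lies in
$$\Lambda=[1,\kappa],\qquad 1<\kappa\le\infty .$$
If $\kappa=\infty$, the point $\infty$ belongs to $\Lambda$. We assume $0\ne b\in\operatorname{dom}(L^{1/2})$, where the domain condition is automatic for matrices. The spectral measure $\mu$ of $(L,b)$ satisfies $\|h(L)b\|=\|h\|_\mu$, the norm in $L_2(\mu)$. The solution is $u=f(L)b$ with
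$$f(z)=z^{-s}=\int_0^\infty\frac{d\sigma(t)}{z+t},\qquad d\sigma(t)=\frac{\sin\pi s}{\pi}\,t^{-s}\,dt .$$
We write $\mathcal P_k$ for the real polynomials of degree at most $k$. Constants $C$ may change from line to line, and the index $k\ge1$ is often omitted in proofs.

## 3 Approximation methods with best-approximation poles

### 3.1 The direct method

Let $r_k=p_k/q_k$ be the BURA of $f$ on $\Lambda$ with $p_k,q_k\in\mathcal P_k$. Put
$$e_k=f-r_k,\qquad E_k=\max_\Lambda|e_k|,\qquad u_k^{\rm Direct}=r_k(L)b .$$
Stahl's estimate for $x^s$ on $[0,1]$ [14] gives, for every $\kappa$,
$$E_k\le C_s\exp(-2\pi\sqrt{sk}). \tag{1}$$
The following facts are classical (cf. [1, 8]). We include a proof because we need them in this precise form.

**Lemma 1.**

1. On $\Lambda$, we have $|e_k|=E_k$ exactly at $2k+2$ points $1=x_0<\dots<x_{2k+1}=\kappa$, and $e_k(x_i)=(-1)^iE_k$.
2. We have $r_k(z)=c_0+\sum_{j=1}^k c_j/(z+t_j)$ with distinct $t_j>0$, all $c_j>0$, and $r_k(1)<1$.
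3. In $\Sigma=\mathbb C\setminus((-\infty,0]\cup\Lambda)$, the function $e_k$ takes no value in $[-E_k,E_k]$.
4. Let $\alpha(z)=\prod_{j=1}^k(z-x_{2j})$. Then $q_k(-t)$ is orthogonal to $\mathcal P_{k-1}$ with respect to $d\sigma(t)/((1+t)\alpha(-t)^2)$, and
$$e_k(z)-E_k=\frac{(1-z)\alpha(z)^2}{q_k(z)^2}S_k(z),\qquad S_k(z)=\int_0^\infty\frac{q_k(-t)^2}{(1+t)\alpha(-t)^2}\,\frac{d\sigma(t)}{z+t}. \tag{2}$$

*Proof.* Let $n\le k$ be the degree of $r$ in lowest terms. By the alternation theorem, $e$ has at least $k+n+2$ alternation points. For real $y$, the function $q(e-y)$ is a nontrivial combination of $2n+2$ powers of $z$. By Descartes' rule it has at most $2n+1$ positive zeros, counted with multiplicity. Taking $y=0$ gives $n=k$. Taking $y=\pm E$ shows that there are at most $k$ interior extremal points of each sign. Hence there are exactly $2k+2$ extremal points, including both endpoints.

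Let $|y|<E$ or $y=e(1)$, and let $\omega$ be the monic polynomial with the $2k+1$ positive zeros of $e-y$. For $h\in\mathcal P_k$, the function $hq(e-y)/\omega$ is analytic off $(-\infty,0]$ and is $O(1/z)$ at infinity. Cauchy's formula yields
$$\frac{hq\,(e-y)}{\omega}(z)=-\int_0^\infty\frac{h(-t)q(-t)}{|\omega(-t)|}\,\frac{d\sigma(t)}{z+t}. \tag{3}$$
For $h\in\mathcal P_{k-1}$ the left-hand side is $O(z^{-2})$. Thus $q(-t)$ is orthogonal to $\mathcal P_{k-1}$ with respect to $d\sigma/|\omega(-t)|$, and $q$ has $k$ simple negative zeros $-t_j$. Choosing $h=q/(z+t_j)$ and letting $z\to-t_j$ gives $c_j>0$.

For $h=q$, the integral in (3) has no zeros off $(-\infty,0]$ and is positive for $z>0$. With $y=0$ we obtain $e(1)>0$ and $c_0=-e(\infty)>0$. With $y=E$ we obtain claim 4. Finally, $e$ omits $(-E,E)$ in $\Sigma$, and hence omits $[-E,E]$ by the open mapping theorem. ∎

### 3.2 The rational Krylov method

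Let $\mathcal R_k=\mathcal P_k/q_k$. The rational Krylov space is
$$\mathcal Q_{k+1}=\{R(L)b:R\in\mathcal R_k\}=\operatorname{span}\{b,(L+t_1)^{-1}b,\dots,(L+t_k)^{-1}b\}.$$
Let $L_{k+1}$ be the Galerkin restriction of $L$ to this space. The method of [6] is
$$u_k^{\rm Bura}=f(L_{k+1})b .$$
We recall its description by Gauss quadrature [9]. The spectral measure $\mu_k$ of $(L_{k+1},b)$ is the unique positive measure with at most $k+1$ atoms such that
$$\int R\,d\mu_k=\int R\,d\mu\qquad\text{for all }R\in\mathcal P_{2k+1}/q_k^2 . \tag{4}$$
Its atoms are the Ritz values. If $I_k$ denotes interpolation from $\mathcal R_k$ at these points, then $u_k^{\rm Bura}=(I_kf)(L)b$. Consequently,
$$u_k^{\rm Bura}-u_k^{\rm Direct}=(I_ke_k)(L)b,\qquad \|I_ke_k-R\|_\mu=\|e_k-R\|_{\mu_k}\quad(R\in\mathcal R_k). \tag{5}$$

### 3.3 A projected extraction

Let $\mathcal M_k$ be the set of positive measures $\nu$ on $\Lambda$ that agree with $\mu$ on $\mathcal P_{2k}/q_k^2$. Equivalently, $\|R\|_\nu=\|R\|_\mu$ for all $R\in\mathcal R_k$. This set is determined by the Gram matrix of the vectors spanning $\mathcal Q_{k+1}$.

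Let $(\phi_j)$ be an orthonormal basis of $\mathcal R_k$ in $L_2(\mu)$. For $\nu\in\mathcal M_k$ define
$$v(\nu)=\sum_j\Big(\int f\phi_j\,d\nu\Big)\phi_j(L)b .$$
This is the vector associated with the $L_2(\nu)$-projection of $f$ onto $\mathcal R_k$. In particular, $v(\mu_k)=u_k^{\rm Bura}$, and $v(\mu)$ is the best approximation to $u$ from $\mathcal Q_{k+1}$. Since the projection is a contraction,
$$\|u-v(\nu)\|\le\|e_k-R\|_\mu+\|e_k-R\|_\nu\qquad\text{for all }R\in\mathcal R_k. \tag{6}$$
The choice $R=0$ gives the standard bound $2E_k\|b\|$.

The set $v(\mathcal M_k)$ is compact and convex. We define $u_k^{\rm Proj}$ as its point nearest to $u_k^{\rm Direct}$. Finding it amounts to minimizing $\sum_j(\int e_k\phi_j\,d\nu)^2$ under $2k+1$ linear moment conditions. This convex problem requires no further operations with $L$.

**Theorem 1.** For all $L$, $b$ and $k$, we have $\|u-u_k^{\rm Proj}\|\le\|u-u_k^{\rm Direct}\|\le E_k\|b\|$.

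*Proof.* The projection onto $v(\mathcal M_k)$ is nonexpansive and fixes $v(\mu)$. Hence $\|v(\mu)-u^{\rm Proj}\|\le\|v(\mu)-u^{\rm Direct}\|$. Since $u-v(\mu)\perp\mathcal Q_{k+1}$, Pythagoras' theorem gives the claim. ∎

## 4 Analytical results

### 4.1 Discrete spectrum

Let $N(\lambda)$ be the number of points of $\operatorname{supp}\mu$ in $[1,\lambda)$, and put $b_{>\lambda}=\mathbf 1_{(\lambda,\infty)}(L)b$.

**Theorem 2.** There are an absolute constant $c>0$ and a constant $C_s$ with the following property. If $\kappa\ge4$, $\lambda\ge1$ and
$$N(4\lambda)\le c\ln(1/E_k)-C_s,$$
then every $\nu\in\mathcal M_k$ satisfies
$$\|u-v(\nu)\|\le3E_k\|b_{>\lambda}\| .$$
In particular, this bound holds for $u_k^{\rm Bura}$ and $u_k^{\rm Proj}$.

*Proof.* *Step 1: many poles are small.* Let $t_1,\dots,t_n$ be those $t_j$ which are at most 8, and let $Q(z)=\prod_{j\le n}(z+t_j)$. Since $c_0+\sum c_j/(1+t_j)<1$, we have $|Q|\le12^n$ and $|Qr|\le3\cdot12^n$ for $|z|\le4$. Thus
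$$H(w)=Q(e^w)\big(e^{-sw}-r(e^w)\big)$$
is analytic and bounded by $4\cdot12^n$ in the strip $0\le\operatorname{Re}w\le\ln4$. On the segment $[0,\ln 4]$ it is bounded by $12^nE$.

By the two-constants theorem, $|H|\le4\cdot12^nE^{c_1}$ at $w_0=\ln2+i\pi/2$ and at $w_0+2\pi i$, with an absolute $c_1>0$. These two values of $H$ differ in modulus of their difference by
$$|H(w_0)-H(w_0+2\pi i)|=2^{1-s}\sin(\pi s)\,|Q(2i)|\ge\sin\pi s .$$
Hence $n\ge c_1\ln(1/E)/\ln 12-C_s$. In particular, there is an absolute $\eta\in(0,1)$ with
$$(11/13)^n\le C_sE^{2\eta}. \tag{7}$$

*Step 2: a filter.* Put $N=N(4\lambda)$. For suitable constants in the hypothesis, $N<n$. Let $\lambda_1,\dots,\lambda_N$ be the points of $\operatorname{supp}\mu$ below $4\lambda$, and define
$$W(z)=\prod_{j\le N}\frac{z-\lambda_j}{z+t_j}\prod_{N<j\le n}\frac{z-8\lambda-t_j}{z+t_j}\ \in\mathcal R_k .$$
If $4\lambda>\kappa$, the first product has norm zero for $\mu$ and hence for $\nu$. Both measures are then carried by the $\lambda_j$, and interpolation in (6) shows that the error vanishes. We therefore assume $4\lambda\le\kappa$. Since $|W|\le1$ on $[4\lambda,\infty]$,
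$$\|W\|_\nu=\|W\|_\mu\le\|b_{>\lambda}\| .$$

By Chebyshev's lower bound for monic polynomials, some $x\in(\lambda,2\lambda)$ satisfies $\prod_j|x-\lambda_j|\ge(\lambda/4)^N$. Each factor is at most $3\lambda$, and hence at least $3\delta$, where $\delta=12^{-N}\lambda$. It follows that
$$\prod_j|y-\lambda_j|\ge(\lambda/6)^N\qquad\text{for }y\in[x,x+\delta].$$

For such $y$, let $\Gamma_y$ be the boundary of $\{e^{-\theta}\le|\xi|\le y,\ |\arg\xi|\le\theta\}$. The number $\theta\in(0,\frac1{10})$ is fixed as follows. The function $e_k(e^w)$ is bounded by an absolute constant for $\operatorname{Re}w\ge-\frac12$, $|\operatorname{Im}w|\le\frac12$, and by $E$ on $[0,\ln\kappa]$. Apply the two-constants theorem in discs of radius $\frac12$ centred on this segment and slit along a radius contained in it. This gives an absolute $\theta$ for which
$$|e_k|\le CE^{1-\eta}\quad\text{on }\Gamma_y. \tag{8}$$

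On $\Gamma_y$ we have $|\xi|\le3\lambda$ and $|\xi+t_j|\le10|\xi|$ for $j\le n$. The first product in $W$ is therefore at least $C^{-N}$ in modulus. On the outer arc this follows from the choice of $x$, and elsewhere from $|\xi-\lambda_j|\ge|\xi|/C$. Each remaining factor has modulus at least $13/11$ and at least $\lambda/(2|\xi|)$. Hence
$$|W(\xi)|\ge C^{-N-1}(13/11)^n\lambda/|\xi|\qquad\text{on }\Gamma_y. \tag{9}$$

*Step 3: a spectral cut-off.* For $h\in\{1,e_k\}$ put
$$R_h(z)=\frac1{2\pi i}\oint_{\Gamma_y}h(\xi)\,\frac{W(\xi)-W(z)}{W(\xi)(\xi-z)}\,d\xi .$$
This function belongs to $\mathcal R_k$ and does not depend on $y\in[x,x+\delta]$. For $z\in\Lambda\setminus\{y\}$,
$$h(z)\mathbf 1_{[1,y]}(z)-R_h(z)=\frac{W(z)}{2\pi i}\oint_{\Gamma_y}\frac{h(\xi)\,d\xi}{W(\xi)(\xi-z)} .$$
Given $z$, choose $y\in\{x,x+\delta\}$ with $|z-y|\ge\delta/2$. Then $|\xi-z|\ge C^{-N-1}|\xi|$ on $\Gamma_y$, whose length is at most $C\lambda$. We estimate the integral by (7)–(9). The same inequalities bound $|h/W|$ on $[x,x+\delta]$, so we may replace $\mathbf 1_{[1,y]}$ by $\mathbf 1_{[1,x]}$. With $\varepsilon=C_sC^NE^\eta$, $R_0=1-R_1$ and $R=R_{e_k}$, we obtain on $\Lambda$
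$$|\mathbf 1_{(x,\infty]}-R_0|\le\varepsilon|W|,\qquad|e_k-R|\le E\big(\mathbf 1_{(x,\infty]}+\varepsilon|W|\big)\le E\big(|R_0|+2\varepsilon|W|\big).$$

For suitable constants in the hypothesis, $\varepsilon\le\frac14$. Since $\|R_0\|_\nu=\|R_0\|_\mu\le(1+\varepsilon)\|b_{>\lambda}\|$, it follows that
$$\|e_k-R\|_\mu\le(1+\varepsilon)E\|b_{>\lambda}\|,\qquad\|e_k-R\|_\nu\le(1+3\varepsilon)E\|b_{>\lambda}\| .$$
Inserting this in (6) completes the proof. ∎

By Weyl's law, $N(\lambda)\le C_0\lambda^{d/2}$ for the operator $\mathcal L$. By the min–max principle, the same holds with a mesh-independent $C_0$ for any family of conforming discretizations whose smallest eigenvalues, before scaling, stay bounded.

**Corollary 1.** Let $\kappa\ge4$, $N(\lambda)\le C_0\lambda^{d/2}$ for all $\lambda\ge1$, and $b\in\operatorname{dom}(L^\gamma)$ with $\gamma>0$. Then
$$\|u-u_k^{\rm Bura}\|\le CE_k\,k^{-\gamma/d}\,\|L^\gamma b\|,$$
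where $C$ depends only on $s,\gamma,d,C_0$. The same holds for $u_k^{\rm Proj}$. In contrast, $\|u-u_k^{\rm Direct}\|\ge E_k\,\mu(\{1\})^{1/2}$.

*Proof.* For large $k$, apply Theorem 2 with $\lambda$ a small multiple of $k^{1/d}$, which is admissible by (1). Then use $\|b_{>\lambda}\|\le\lambda^{-\gamma}\|L^\gamma b\|$. For the remaining $k$, use (6) with $R=0$. The last claim follows from $e_k(1)=E_k$. ∎

### 4.2 The phase of the best-approximation error

From now on $s$ and $\kappa$ are fixed. Let $\mathbb D$ be the unit disc and $m$ the normalized arc length on its boundary. We use standard facts on Hardy spaces [7].

Let $B$ be a finite Blaschke product with real zeros and real coefficients. Among the rational functions of $\zeta$ with real coefficients, we define two classes:

- $\mathcal R(B)$ consists of all $R$ with $R(1/\zeta)=R(\zeta)$ for which $BR$ is analytic on $\overline{\mathbb D}$.
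- $\mathcal A^\pm(B)$ consists of all $\varphi$ with $\varphi(1/\zeta)=\pm\varphi(\zeta)$ for which $\zeta B\varphi$ is analytic on $\overline{\mathbb D}$ and equals 1 at the origin.

Note that $\mathcal A^+(B)$ is a translate of $\mathcal R(B)$. For an outer function $D\in H^2$, we write $\|h\|_D=\|hD\|_{L_2(m)}$.

**Lemma 2.** Let $B_k$ be such Blaschke products with $B_k\to0$ locally uniformly in $\mathbb D$. Let $D\in H^2$ be outer with real coefficients and $D(0)=1$.

1. The sequences $B_k^j$, $j\ge1$, tend to zero weak-$*$ in $L_\infty(m)$. Every continuous real function on the circle that is invariant under conjugation is a uniform limit of functions $R_k\in\mathcal R(B_k)$.
2. For each real polynomial $g$ with $g(0)=1$, there are $\varphi_{g,k}\in\mathcal A^+(B_k)$ with $\varphi_{g,k}-2\operatorname{Re}(g/(\zeta B_k))\to0$ uniformly on the circle.
3. Any $\varphi_k\in\mathcal A^\pm(B_k)$ satisfy $\liminf\|\varphi_k\|_D^2\ge2$, and the minimum of $\|\cdot\|_D^2$ over $\mathcal A^+(B_k)$ tends to 2.
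4. If $\varphi_k\in\mathcal A^+(B_k)$ and $\|\varphi_k\|_D^2\to2$, then $|\varphi_kD|^2\to2$ weakly in $L_1(m)$, and
$$\limsup\|\varphi_k-\varphi_{g,k}\|_D\le2\|gD-1\|_{L_2(m)} .$$

*Proof.* Every Taylor coefficient of $B_k^j$ tends to zero, which gives the weak-$*$ convergence. For a real polynomial $g$, let $\pi_k$ be the part of the Fourier series of $g/(\zeta B_k)$ with nonnegative indices. It is a polynomial of bounded degree whose coefficients tend to zero. Hence $g_k=g-\zeta B_k\pi_k\to g$ uniformly on the circle.

The rational function $g_k/(\zeta B_k)$ is analytic in $|\zeta|\ge1$ and vanishes at infinity. Therefore $2\operatorname{Re}g_k$ extends from the circle to an element of $\mathcal R(B_k)$. If $g(0)=1$, then $\varphi_{g,k}=2\operatorname{Re}(g_k/(\zeta B_k))$ extends to an element of $\mathcal A^+(B_k)$. Together with Weierstrass' theorem, this proves claims 1 and 2.

Put $Y_k^\pm=(\zeta B_kD)^{-1}\pm\overline{(\zeta B_kD)^{-1}}$. Then
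$$|Y_k^\pm D|^2=2\pm2\operatorname{Re}(\zeta^2B_k^2D/\bar D)\to2$$
weak-$*$. For $\varphi\in\mathcal A^\pm(B_k)$, the mean value property gives
$$(\varphi,Y_k^\pm)_D=2\operatorname{Re}\int\zeta B_k\varphi D\,dm=2 .$$
Thus $\|\varphi-Y_k^\pm\|_D^2=\|\varphi\|_D^2-2+o(1)$, uniformly in $\varphi$. Moreover, $\limsup\|\varphi_{g,k}-Y_k^+\|_D\le2\|gD-1\|_{L_2(m)}$, which can be made arbitrarily small by Beurling's theorem. Claims 3 and 4 follow. ∎

We map $\mathbb D$ conformally onto $\overline{\mathbb C}\setminus\Lambda$ by
$$z=\frac{(1+a)^2\zeta}{(\zeta+a)(1+a\zeta)},\qquad a=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},$$
with $a=1$ for $\kappa=\infty$. The upper half-disc corresponds to $\operatorname{Im}z>0$, and $(-a,0)$ corresponds to the negative axis. Functions and measures on $\Lambda$ are identified with conjugation-invariant ones on the circle.

Let $B_k$ be the Blaschke product whose zeros correspond to $-t_1,\dots,-t_k$, so that $\mathcal R_k=\mathcal R(B_k)$. Define
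$$\rho=\frac{1+a}{1+a\zeta},\qquad A=\frac{\zeta\rho}{\sqrt z}.$$
On the circle, $|\rho|^2=z$ and $|A|=1$. By Lemma 1, there is an analytic function $F_k$ in $\Sigma$ with
$$|F_k|>1,\qquad F_k+1/F_k=2e_k/E_k .$$
It satisfies $|F_k|\ge|e_k|/E_k$, and $|F_k|\to1$ as $z$ approaches $\Lambda$.

**Lemma 3.**

1. For $T>0$, let $\omega_T$ be the harmonic measure of $[-2T,-T]$ in the upper half-plane. For $\operatorname{Im}z>0$,
$$\ln|F_k(z)|\ge\omega_T(z)\ln\big(\sin(\pi s)(2T)^{-s}/E_k\big). \tag{10}$$
2. The function $G_k=AB_k^2F_k$ has a logarithm in $\operatorname{Im}z>0$ which continues across $(1,\kappa)$ to the lower half-plane. It is purely imaginary on $(1,\kappa)$ and satisfies $|\operatorname{Im}\log G_k|\le3\pi/2$.
3. As $k\to\infty$, we have $B_k\to0$ locally uniformly in $\mathbb D$, and
$$e_k/E_k-\operatorname{Re}(AB_k^2)\to0\quad\text{locally uniformly in }(1,\kappa).$$

*Proof.* The function $\ln|F|$ is positive and harmonic. At $z=-t$, its boundary values satisfy $|F|\ge|\operatorname{Im}e|/E=\sin(\pi s)t^{-s}/E$. This proves (10).

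Since $2(e-E)/E=F(1-1/F)^2$, formula (2) gives
$$G=\frac{2(1-z)\alpha^2B^2\zeta\rho}{E\,z\,q^2}\cdot\sqrt z\,S\cdot(1-1/F)^{-2}.$$
The first factor is rational in $\zeta$, has no zeros or poles in $\mathbb D$, and is positive on $(-1,1)$. The functions $\sqrt zS$ and $1-1/F$ have arguments of modulus at most $\pi/2$ for $\operatorname{Im}z>0$. Both are positive at the positive points of $\Sigma$.

Hence $\arg G$ is bounded and harmonic in the upper half-disc. Since $|G|=1$ on the semicircle, it extends by reflection to $\operatorname{Im}\zeta>0$. There it is the Poisson integral of its boundary values. On $(-1,1)$ these vanish outside $(-a,0)$, and on $(-a,0)$ they equal
$$\arg(\sqrt z\,S)-2\arg(1-1/F). \tag{11}$$
This proves claim 2.

We show that (11) tends to zero weak-$*$. The second term is bounded and tends to zero pointwise, because $|F(-t)|\ge\sin(\pi s)t^{-s}/E$.

For the first term, we begin by noting that the points $x_i$ become dense in $\Lambda$. Indeed, by (10), the normal derivative of $\ln|F|$ tends to infinity locally uniformly on $(1,\kappa)$. So does the modulus of the tangential derivative of $\arg F$, while $e=E\cos\arg F$. In particular, $x_2\to1$.

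Now apply Lemma 2 in the variable $\hat\zeta=(1-\sqrt z)/(1+\sqrt z)$. Its unit circle corresponds to the negative axis $z=-t$, with $dm=dt/(\pi\sqrt t(1+t))$. Let $\hat B_k$ have its zeros at the images of $x_4,x_6,\dots,x_{2k}$. By the density just shown, $\hat B_k\to0$. By Lemma 1, a constant multiple $\varphi_k$ of
$$\frac{q(z)(z-x_2)}{(z-1)\alpha(z)}$$
lies in $\mathcal A^+(\hat B_k)$ and is orthogonal to $\mathcal R(\hat B_k)$ with respect to $d\sigma/(t+x_2)^2$. It therefore minimizes the corresponding norm.

This measure is $1+o(1)$ times $d\sigma/(1+t)^2$, uniformly in $t$. The latter is finite and has a log-integrable density with respect to $m$, so it is a multiple of some $|D|^2dm$. Claims 3 and 4 of Lemma 2 show that a positive multiple of $S_k(z)$ converges to
$$\int_0^\infty\frac{1+t}{z+t}\,\frac{dt}{\pi\sqrt t(1+t)}=z^{-1/2}.$$
Thus the bounded harmonic functions $\arg(\sqrt zS_k)$ tend to zero pointwise in $\operatorname{Im}z>0$. Their boundary values therefore tend to zero weak-$*$.

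It follows that $\arg G_k\to0$, and hence $G_k\to1$, locally uniformly in $\operatorname{Im}\zeta>0$. By (10), $B_k^2=G_k/(AF_k)\to0$ in the upper half-disc, and thus in $\mathbb D$ by Vitali's theorem. On $(1,\kappa)$ we have $e/E=\operatorname{Re}(1/F)=\operatorname{Re}(AB^2/G)$, which completes the proof. ∎

### 4.3 A limit to the gain

If the spectral measure has no large gaps and decays at most algebraically, no extraction from $\mathcal Q_{k+1}$ gains more than a power of $k$.

**Theorem 3.** Let $\kappa=\infty$. Suppose that for some $\beta\in(0,1)$ and $n\in\mathbb N$,
$$\mu([x,x+x^{1-\beta}])\ge x^{-2n}\qquad\text{for all large }x.$$
Then, for all large $k$,
$$\operatorname{dist}(u,\mathcal Q_{k+1})\ge E_k\,k^{-1-n(2+3/\beta)} .$$

*Proof.* Put $X=k^{3/\beta}$, $Z=k^2X$ and $U=\{|z-Z|<Z/2,\ \operatorname{Im}z>0\}$. For $y\ge1$ and $t>0$, the Blaschke factor of $\mathbb C\setminus[y,\infty)$ with zero $-t$ has modulus
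$$\chi_{y,t}(z)=\frac{|z+t|}{|\sqrt{y+t}+\sqrt{y-z}|^2}.$$
In particular, $|B|=\prod_j\chi_{1,t_j}$. We need two estimates:
$$\chi_{y,t}(z)\ge\frac{k-1}{k+1}\quad\text{if }x\ge y,\ |z-x|\le x/k^2, \tag{12}$$
$$\chi_{X,t}(z)\ge(1+C/k)^{-2}\chi_{1,t}(z)\quad\text{if }z\in U. \tag{13}$$
For (12), note that $\operatorname{Re}\sqrt{y-z}\le\sqrt{|z-x|}$, so the denominator is at most $(x+t)(1+1/k)^2$. For (13), replacing $y=1$ by $y=X$ changes each square root by at most $\sqrt X$, while the modulus of their sum for $y=1$ is at least $\sqrt{Z/2-1}$.

Suppose that along a subsequence there are $R\in\mathcal R_k$ with $\|e_k-R\|_\mu\le EZ^{-n}/k$. Then each interval $[x,x(1+k^{-3})]$ with $x\ge X$ contains a point at which
$$|e_k-R|\le E(x/Z)^n/k. \tag{14}$$
Let $\tilde R=R\,(1+z/Z)^{-n}$ and $\Xi=\sup_{[X,\infty)}|\tilde R|$. The maximum principle gives
$$|\tilde R|\,\chi_{X,Z}^n\prod_j\chi_{X,t_j}\le \Xi. \tag{15}$$
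By (12) and Cauchy's estimate, $|\tilde R'(x)|\le C\Xi k^2/x$ for $x\ge X$. Together with (14), this gives $\Xi\le2E+C\Xi/k$. Hence $\Xi\le3E$ for large $k$.

By claim 2 of Lemma 3 and the Borel–Carathéodory inequality, $|G|$ and $1/|G|$ are bounded in $U$, uniformly in $k$. The same is true for $|A|=|\zeta|^{1/2}$. Thus $|F|\asymp|B|^{-2}$ in $U$. Using (13) and (15), we find there
$$|e_k|\le CE|B|^{-2},\qquad|R|\le CE|B|^{-1}\le CE|F|^{1/2}.$$
By (12), symmetry and Cauchy's estimate, $|e_k'|+|R'|\le CEk^2/Z$ on $[2Z/3,4Z/3]$. Now (14) yields $|e_k-R|\le CE/k$ on $[3Z/4,5Z/4]$.

The function
$$\Phi=\frac{e_k-R}{EF}=\frac12+O(|F|^{-1/2})$$
is uniformly bounded in $U$ and is $O(1/k)$ on that segment. By the two-constants theorem, $\Phi(Z+iZ/4)\to0$. However, (1) and (10) with $T=Z$ give $F(Z+iZ/4)\to\infty$, so that $\Phi(Z+iZ/4)\to\frac12$. This is a contradiction. ∎

### 4.4 Continuous spectrum

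We call $\mu$ a *Szegő measure* if $d\mu=w\,dm$ with $\ln w\in L_1(m)$. In particular, such a measure has no singular part. Let $D_\mu$ be the outer function with $|D_\mu|^2=w$ and $D_\mu(0)>0$. Define
$$\psi=\arg(\zeta\rho D_\mu^2),\qquad\tau=\frac{\|\cos\psi\|_\mu^2}{\|b\|^2}.$$
Neither quantity depends on $s$.

The function $D=\rho D_\mu$ is outer, and $|D|^2dm=z\,d\mu$ is finite. We scale $b$ so that $D(0)=1$. For $\varepsilon\in(0,1)$, choose a real polynomial $g$ without zeros on the circle such that $g(0)=1$ and $\|gD-1\|_{L_2(m)}\le\varepsilon$. Put
$$h_\varepsilon=\operatorname{Re}\big(A\bar\zeta^2g/\bar g\big).$$
This function is continuous on $\Lambda$. Since $g\to1/D$ in measure and $A\bar\zeta^2\bar D/D=e^{-i\psi}$, we have $h_\varepsilon\to\cos\psi$ in $L_2(\mu)$ as $\varepsilon\to0$.

For $\kappa<\infty$, we also use the Gauss–Lobatto measure $\mu_k'$. It is positive, has $k+2$ atoms including $1$ and $\kappa$, and satisfies (4) in place of $\mu_k$. The next lemma shows that the BURA error, sampled at either set of nodes, no longer oscillates.

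**Lemma 4.** For a Szegő measure,
$$\lim_{\varepsilon\to0}\limsup_{k\to\infty}\|e_k/E_k+h_\varepsilon\|_{\mu_k}=0 .$$
If $\kappa<\infty$, then also
$$\lim_{\varepsilon\to0}\limsup_{k\to\infty}\|e_k/E_k-h_\varepsilon\|_{\mu_k'}=0 .$$

*Proof.* Put $\Delta^\pm=|\zeta^2B_k^2\bar g\pm g|$. Then $(\Delta^+)^2+(\Delta^-)^2=4|g|^2$, and $\Delta^+-|\varphi_{g,k}|\to0$ uniformly.

Let $\varphi_k\in\mathcal A^+(B_k)$ be the element which vanishes at the Ritz values. It is a polynomial of degree $k+1$ divided by $zq_k$. By (4), it is orthogonal to $\mathcal R_k$ in $L_2(z\,d\mu)$, and so it minimizes $\|\cdot\|_D$. Lemma 2 gives $\|\varphi_k\|_D^2\to2$ and $\limsup\|\varphi_{g,k}-\varphi_k\|_D\le2\varepsilon$.

Since $\varphi_{g,k}-\varphi_k\in\mathcal R_k$, its norm is the same for $z\,d\mu$, $z\,d\mu_k$ and $z\,d\mu_k'$. These measures also have the same total mass. As $\varphi_k$ vanishes on $\operatorname{supp}\mu_k$,
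$$\limsup\int(\Delta^+)^2z\,d\mu_k\le4\varepsilon^2. \tag{16}$$

For $\kappa<\infty$, let $\pi_k$ be the polynomial whose zeros are the $k$ interior Lobatto nodes. A multiple $\tilde\varphi_k$ of
$$\sqrt{(1-z)(\kappa-z)}\;\pi_k/(zq_k)$$
belongs to $\mathcal A^-(B_k)$. It is imaginary on the circle and vanishes on $\operatorname{supp}\mu_k'$. The double poles of $\varphi_k^2$ and $\tilde\varphi_k^2$ at $z=0$ have the same leading coefficient. Hence $z(\varphi_k^2-\tilde\varphi_k^2)\in\mathcal P_{2k+1}/q_k^2$, and
$$\int\varphi_k^2z\,d\mu_k'=\|\varphi_k\|_D^2+\|\tilde\varphi_k\|_D^2\ge4-o(1).$$
By (4) and claim 1 of Lemma 2, both $\mu_k$ and $\mu_k'$ converge weakly to $\mu$. Therefore
$$\limsup\int(\Delta^-)^2z\,d\mu_k'\le4(1+\varepsilon)^2-(2-2\varepsilon)^2=16\varepsilon. \tag{17}$$

By Lemma 3 and weak convergence, $e_k/E_k-\operatorname{Re}(AB_k^2)$ tends to zero in the norms of both $\mu_k$ and $\mu_k'$. Moreover,
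$$|\operatorname{Re}(AB_k^2)\pm h_\varepsilon|\le\min\{2,\Delta^\pm/|g|\}.$$
By (16) and (17), the squares of the two upper limits in the lemma are at most
$$16\varepsilon/\delta^2+4\mu(\{|g|\le\delta\})$$
for every $\delta>0$. As $\varepsilon\to0$, the upper limit of this expression is at most $4\mu(\{|D|\ge1/(2\delta)\})$. It remains to let $\delta\to0$. ∎

**Theorem 4.** Let $\mu$ be a Szegő measure and $1<\kappa\le\infty$. Then, as $k\to\infty$,
$$\|u-u_k^{\rm Direct}\|\sim\|u-u_k^{\rm Proj}\|\sim\operatorname{dist}(u,\mathcal Q_{k+1})\sim E_k\|b\|/\sqrt2,$$
whereas
$$\frac{u_k^{\rm Direct}-u_k^{\rm Bura}}{E_k}\to(\cos\psi)(L)b,\qquad\frac{\|u-u_k^{\rm Bura}\|}{\|u-u_k^{\rm Direct}\|}\to\sqrt{1+2\tau}.$$
We always have $0<\tau<1$, and for each $\kappa$ every value in $(0,1)$ occurs.

*Proof.* By Lemma 3, we may replace $e_k/E_k$ by $\operatorname{Re}(AB_k^2)$ in $L_2(\mu)$. By claim 1 of Lemma 2, this sequence tends weakly to zero, and its squared norm tends to $\|b\|^2/2$. This gives the claim for the direct method.

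For $R\in\mathcal R_k$ with $\|R\|_\mu\le1$,
$$\int\operatorname{Re}(AB_k^2)R\,d\mu=\operatorname{Re}\int(B_kRD_\mu)(B_kA\bar D_\mu)\,dm .$$
The first factor lies in the unit ball of $H^2$. The integral is thus bounded by the norm of the part of $B_kA\bar D_\mu$ with nonpositive Fourier indices. This norm tends to zero, as one sees by approximating $A\bar D_\mu$ by a trigonometric polynomial. The claim for the distance follows, and Theorem 1 then gives the claim for $u_k^{\rm Proj}$.

Choose $R_k\in\mathcal R_k$ converging uniformly to $h_\varepsilon$. By (5),
$$\|I_ke_k/E_k+R_k\|_\mu=\|e_k/E_k+R_k\|_{\mu_k}. \tag{18}$$
Lemma 4 now shows that $I_ke_k/E_k\to-\cos\psi$ in $L_2(\mu)$. The RKM error is $\|e_k-I_ke_k\|_\mu$, and the mixed term in its square is $o(E_k^2)$ by weak convergence. Hence
$$\|u-u_k^{\rm Bura}\|^2/E_k^2\to(\tfrac12+\tau)\|b\|^2 .$$

The function $\zeta\rho D_\mu^2=\zeta DD_\mu$ belongs to $H^1$ and is not constant. It therefore cannot be real, or imaginary, almost everywhere. This proves $0<\tau<1$.

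Finally, consider the measures given by
$$\rho D_\mu^2=(1-\zeta^2)(1+\zeta)^l(1+\zeta^2)^{-\gamma},\qquad0\le l\le2,\quad0<\gamma<1 .$$
They are Szegő measures with $\int z\,d\mu<\infty$, also for $\kappa=\infty$. As $\gamma\to1$, the normalized measure concentrates at $\zeta=\pm i$, and $\tau\to\cos^2(l\pi/4)$. Since $\tau$ depends continuously on $(l,\gamma)$, it takes every value in $(0,1)$. ∎

### 4.5 The worst case

**Theorem 5.** Let $\Theta_k$ be the supremum of $\|u-u_k^{\rm Bura}\|/(E_k\|b\|)$ over all symmetric matrices with spectrum in $\Lambda$ and all $b\neq0$.

1. If $\kappa=\infty$, then $\Theta_k=2$ for every $k$.
2. If $\kappa<\infty$, then $\Theta_k\to2$. This remains true if the extremal eigenvalues are required to equal $1$ and $\kappa$.

*Proof.* The bound $\Theta_k\le2$ follows from (6). Every finitely supported positive measure on $[1,\infty)$ is the spectral measure of a diagonal matrix and a vector, so it suffices to construct measures.

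Let $\kappa=\infty$. We prescribe the Ritz values by divided-difference weights, a standard device (cf. [5]). For large $T$, put $y_i=x_i$ for $0\le i\le2k$, $y_{2k+1}=T$ and $y_{2k+2}=T^2$. Define
$$w_i=q_k(y_i)^2\Big/\prod_{j\ne i}|y_i-y_j|,\qquad\mu=\sum_{i\text{ even}}w_i\delta_{y_i}.$$
The divided difference on all the $y_i$ annihilates $\mathcal P_{2k+1}$. By (4), therefore, $\mu_k=\sum_{i\text{ odd}}w_i\delta_{y_i}$.

As $T\to\infty$, we have $w_i\asymp T^{-3}$ for $i\le2k+1$ and $w_{2k+2}\asymp T^{-4}$. Also $e_k(T)\to-E_k$. By Lemma 1 and (5),
$$\|e_k-E_k\|_\mu=o(\|b\|),\qquad\|I_ke_k+E_k\|_\mu=\|e_k+E_k\|_{\mu_k}=o(\|b\|).$$
Hence $\|e_k-I_ke_k\|_\mu/\|b\|\to2E_k$.

Now let $\kappa<\infty$. Fix a Szegő measure $\mu$, and consider the matrix problem whose spectral measure is the Lobatto measure $\mu_k'$. Its extremal eigenvalues are $1$ and $\kappa$, and its Gauss measure is again $\mu_k$. With $R_k$ as in (18), write
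$$\frac{e_k-I_ke_k}{E_k}=(h_\varepsilon+R_k)+\Big(\frac{e_k}{E_k}-h_\varepsilon\Big)-\Big(\frac{I_ke_k}{E_k}+R_k\Big).$$
The $\mu_k'$-norm of the first term tends to $2\|h_\varepsilon\|_\mu$. That of the third term equals (18). By Lemma 4, the second and third terms vanish as $k\to\infty$ and then $\varepsilon\to0$. Thus $\liminf\Theta_k\ge2\sqrt\tau$, and $\tau$ can be arbitrarily close to 1 by Theorem 4. ∎

## 5 Examples

We apply the results to two model problems, both with $\kappa=\infty$ and arbitrary $s\in(0,1)$.

- **The unit square.** Let $L=-\Delta/(2\pi^2)$ with Dirichlet conditions, and $b(x,y)=x(1-x)y(1-y)$. For odd $i,j$, the coefficient of $b$ for the eigenvalue $(i^2+j^2)/2$ is proportional to $(ij)^{-3}$. Corollary 1 applies with $\gamma=1$. The modes with $j=1$ verify the hypothesis of Theorem 3 with $\beta=1/3$ and $n=2$. For large $k$,
$$\|u-u_k^{\rm Direct}\|\asymp E_k,\qquad E_kk^{-23}\le\|u-u_k^{\rm Bura}\|\le CE_kk^{-1/2}.$$
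The RKM is thus better by an unbounded factor, in line with the experiments in [6], but its root-exponential rate is unchanged.

- **The real line.** Let $L=I-d^2/dx^2$ on $\mathbb R$ and $b(x)=e^{-|x|}$. With the Fourier variable $\xi=\tan(\vartheta/2)$ and $\zeta=e^{i\vartheta}$, the measure $\mu$ is proportional to $|1+\zeta|^2dm$. Hence $\psi=3\vartheta/2$ and $\tau=\frac12$. Theorem 4 gives
$$\|u-u_k^{\rm Direct}\|\sim E_k\|b\|/\sqrt2,\qquad\|u-u_k^{\rm Bura}\|\sim E_k\|b\| .$$
Here Rayleigh–Ritz extraction increases the error by the factor $\sqrt2$.

In the first example, $u_k^{\rm Proj}$ obeys the same bounds as the RKM. In the second, it is asymptotically optimal within the Krylov space. We have not studied its numerical implementation. The exponents in Corollary 1 and Theorem 3 do not match, and the exact algebraic gain on bounded domains remains open.
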